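\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wt}{\operatorname{wt}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\Extend}{\operatorname{Extend}}

\begin{document}

\title{Where Does Cannibalization Become Hard?\\
Regularity as a Threshold for Correlation-Robust Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller prices $n$ items for a unit-demand buyer. She knows only the marginal distribution of each value, and seeks the best revenue guarantee over all correlations. Babaioff, Feldman, Gonczarowski, Lucier and Talgam-Cohen (2020) proved this problem NP-hard to approximate within $n^{1/2-\epsilon}$ for unrestricted marginals, and asked about regular ones. We prove hardness with the optimal exponent, $n^{1-\epsilon}$, for $(1+1/n)$-regular marginals, where $1$-regularity is Myerson's condition. The same bound holds for marginals that are regular in the discrete sense, on arbitrary finite supports. For marginals that are regular in the continuous sense, the picture is very different. Given oracle access, and values of at most exponential magnitude, we obtain a constant approximation in time $n^{O(\log^\gamma n)}$ and an $O(\log^\gamma n)$-approximation in polynomial time, for every fixed $\gamma>0$. Whether a constant factor is achievable in polynomial time for this class remains open.
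\end{abstract}

\section{Introduction}

A seller can often estimate the demand for each of her products without learning how a customer's values for different products are related. Carroll~\cite{Carroll} proposed evaluating a selling mechanism in this situation by its worst expected revenue over all joint distributions with the known marginals. He showed that for an additive buyer it is then optimal to sell each item at its monopoly price.

A unit-demand buyer takes at most one item, so a cheap item can draw her away from an expensive one. This effect is called \emph{cannibalization}. Babaioff et al.~\cite{BFGLT} showed that it makes the search for good prices intractable: their main negative result is that the best guarantee of an item pricing is NP-hard to approximate within $n^{1/2-\epsilon}$. They also gave a constant approximation for marginals with a monotone hazard rate (MHR). Their main open question is whether an efficient constant approximation exists for \emph{regular} marginals.

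How well behaved can the marginals be while the problem stays hard? A convenient scale is \emph{$\lambda$-regularity}~\cite{SS}. It gives MHR at $\lambda=0$, Myerson's regularity~\cite{Myerson} at $\lambda=1$, and larger classes as $\lambda$ grows. Our first result raises the hardness exponent from $1/2$ to $1$, and does so for every $\lambda>1$.

\begin{theorem}[See Theorem~\ref{thm:hard}]
For every $\epsilon>0$, it is NP-hard to find prices whose revenue guarantee is within a factor $n^{1-\epsilon}$ of the best one, even under either of the following restrictions:
\begin{enumerate}
\item[(a)] All marginals have finite support and nondecreasing discrete virtual values. (The supports need not consist of consecutive integers.)
\item[(b)] All marginals are $(1+1/n)$-regular, with an atom allowed at the top of the support.
\end{enumerate}
\end{theorem}

The exponent is optimal, since offering only the most profitable item at its monopoly price is an $n$-approximation~\cite[Appendix D]{BFGLT}. Part~(a) answers the question of Babaioff et al.\ in the negative, unless $\mathrm{P}=\mathrm{NP}$, when regularity has the discrete meaning of Elkind~\cite{Elkind}.

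One might now expect the hardness to persist at $\lambda=1$. Our second result shows that it does not.

\begin{theorem}[See Theorem~\ref{thm:alg}]
Fix $\gamma>0$. Suppose the marginals are regular in the continuous sense and are accessed through tail-probability queries. Suppose also that they are supported in $[0,2^H]$ and that the largest median is at least $2^{-H}$. Then one can deterministically find prices whose revenue guarantee is within
\begin{enumerate}
\item[(a)] a constant factor of the best one, in time $n^{O(\log^\gamma n)}\cdot\mathrm{poly}(H)$;
\item[(b)] a factor $O(\log^\gamma n)$ of the best one, in time $\mathrm{poly}(n,H)$.
\end{enumerate}
The constants and the degree of the polynomial depend on $\gamma$.
\end{theorem}

Thus, for polynomial $H$, the ratio achievable in polynomial time jumps at $\lambda=1$ from below every power of $\log n$ to $n^{1-o(1)}$, unless $\mathrm{P}=\mathrm{NP}$. Moreover, NP-hardness of every constant factor at $\lambda=1$ would put NP in quasi-polynomial time. The constant-factor algorithm itself runs in polynomial time when $H\le 2^{(\log n)^{1-\delta}}$ for a fixed $\delta>0$ (Corollary~\ref{cor:bits}). We do not obtain a constant factor in polynomial time for all $H$, so the following part of the question in~\cite{BFGLT} is unresolved.

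\begin{open}
For marginals that are regular in the continuous sense, can a constant approximation be found in time $\mathrm{poly}(n,H)$?
\end{open}

\subsection{Comparison with the Earlier Hardness Result}

Both theorems are best understood through the revenue $r_i(x)$ that item $i$ would earn if it were sold alone at price $x$. Roughly speaking, an item priced near $x$ contributes its own revenue at $x$, less the revenues at $x$ of all cheaper items on offer. Section~\ref{sec:bounds} proves upper and lower bounds of this form.

The reduction in~\cite{BFGLT} gives each vertex of a graph its own scale of values. The function $r_i$ has a peak of height about $1$ at the scale of vertex $i$, and peaks of height about $1/\sqrt n$ at the scales of its later neighbors. The latter are kept low so that the seller gains little by pricing at them. This also weakens cannibalization, and leads to the exponent $1/2$. We keep this encoding but give all peaks height $1$, which makes the marginals discretely regular. A graph product then limits how often the seller can profit from a neighbor's peak.

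For every $\lambda>1$, the function $r_i$ of a $\lambda$-regular marginal can still fall almost to zero and rise again. For $\lambda=1$ it is nonincreasing beyond the median, up to a factor of $2$. A price therefore suffers less from cheaper items when it is placed further above them. Our algorithm uses this monotonicity to discard almost all partial solutions.

\subsection{Other Related Work}

Gravin and Lu~\cite{GL} extend Carroll's theorem to a buyer with a budget. Bei et al.~\cite{BGLT} study one item and many buyers in the same framework. We know of no published improvement on the bounds of~\cite{BFGLT} for a unit-demand buyer.

Several of our tools come from earlier work. Lemma~\ref{lem:lower} generalizes the half-threshold pricing that Babaioff et al.~\cite{BFGLT} use for truncated equal-revenue marginals. The use of disjunctive graph products to control semi-induced matchings is due to Chalermsook, Laekhanukit and Nanongkai~\cite{CLN}, who apply it to other pricing problems. Our count of foreign rungs in Lemma~\ref{lem:sound} is a version of their argument. Our recursion is modeled on the recursive greedy algorithm of Chekuri and P\'al~\cite{CP}, and its analysis uses the standard device of a randomly shifted hierarchy, as in~\cite{Arora}. For regularity as a convexity condition, see~\cite{Ewerhart,SS}. The consequence of regularity that we use is the one studied by Feng and Jin~\cite{FJ} as quasi-regularity.

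\section{Preliminaries}

\subsection{Model}

\paragraph{Problem instance.}
An instance consists of distributions $F_1,\dots,F_n$ on $[0,\infty)$, where $n\ge2$. We write
\[
S_i(x)=\Pr_{v_i\sim F_i}[v_i\ge x],\qquad r_i(x)=xS_i(x).
\]
Facing a pricing $p\in[0,\infty]^n$, the buyer purchases an item of maximum utility $v_i-p_i$, provided that this utility is nonnegative. Our results hold however she breaks ties between items. Logarithms are to base $2$ unless indicated.

\paragraph{Regularity.}
We use two notions, which must be kept apart.

\begin{definition}
For $\lambda>0$, a distribution with tail function $S$ is \emph{$\lambda$-regular} if $S^{-\lambda}$ is convex on $\{x\ge0:S(x)>0\}$. It is \emph{regular} (in the continuous sense) if it is $1$-regular.
\end{definition}

For a smooth positive density $f$ on an interval, this says that $\lambda x-S(x)/f(x)$ is nondecreasing~\cite{SS}. The definition permits an atom at the top of the support, as in the truncated distributions of~\cite{BFGLT}. A $\lambda$-regular distribution is $\lambda'$-regular for every $\lambda'\ge\lambda$.

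\begin{definition}[\cite{Elkind}]
A distribution on points $z_0<\dots<z_m$ is \emph{discretely regular} if $\varphi_0\le\dots\le\varphi_m$, where $\varphi_m=z_m$ and
\[
\varphi_j=z_j-(z_{j+1}-z_j)\frac{S(z_{j+1})}{S(z_j)-S(z_{j+1})}\qquad(j<m).
\]
\end{definition}

\subsection{The Max-Min Pricing Problem}

We follow the terminology of~\cite{BFGLT}. A joint distribution with marginals $F_1,\dots,F_n$ is \emph{compatible}. The \emph{robust revenue guarantee} $R(p)$ is the infimum of the expected payment over compatible distributions, which we think of as chosen by an Adversary who sees $p$. Let $R^*=\sup_pR(p)$. An $\alpha$-approximation algorithm returns a pricing $p$ with $R(p)\ge R^*/\alpha$.

\section{A Response for the Adversary, and Bounds on the Robust Revenue Guarantee}
\label{sec:bounds}

We show that a pricing can have a high guarantee only if the instance contains a heavy structure of the following kind. No regularity is assumed in this section.

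\begin{definition}
A \emph{ladder} is a possibly empty sequence $L$ of \emph{rungs} $(i_1,x_1),\dots,(i_m,x_m)$, where the $i_k$ are items, $x_1\ge2$, $x_{k+1}\ge4x_k$, and
\begin{equation}\label{eq:ladder}
\sum_{l<k}S_{i_l}(x_k)<S_{i_k}(x_k)\qquad\text{for every }k.
\end{equation}
Its weight is $\wt(L)=\sum_kr_{i_k}(x_k)$.
\end{definition}

By~\eqref{eq:ladder}, the items of a ladder are distinct, so $m\le n$.

\begin{lemma}\label{lem:upper}
Suppose $r_i(x)\le1$ for all $i$ and $x$. For every pricing $p$ there is a ladder $L$ with $R(p)\le6+48\wt(L)$, each of whose rungs $(i,x)$ satisfies
\begin{enumerate}
\item[(i)] $p_i/2<x\le np_i$;
\item[(ii)] $S_j(x)<S_i(x)$ for every item $j$ with $2\le p_j\le p_i/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k\ge1$, let \emph{class $k$} consist of the items priced in $[2^k,2^{k+1})$. Below, class indices range over nonempty classes. Let $M_k(x)$ be the maximum of $S_i(x)$ over class $k$. In increasing order of $k$, define
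\[
D_k(x)=\sum_{l<k}\min\{q_l,M_l(x)\},
\]
call $x$ \emph{exposed for $k$} if $x\ge2^k$ and $M_k(x)>D_k(x)$, and let $q_k$ be the supremum of $M_k(x)$ over exposed $x$. If no $x$ is exposed, let $q_k=0$.

\emph{Step 1: a compatible distribution under which class $k$ sells with probability at most $q_k$.}
For a tail function $S$ and $\xi\in(0,1]$, let $Q_S(\xi)=\max\{x:S(x)\ge\xi\}$. Thus $Q_S(\xi)\ge x$ if and only if $\xi\le S(x)$.

We construct the values class by class. On reaching class $k$, let $Z$ be the largest value in the earlier classes, or $0$ if there are none. We maintain the invariant that the tail function of $Z$ satisfies $S_Z\ge\min\{1,D_k\}$. Using extra randomness at atoms, choose $\omega$ uniform on $(0,1)$ with $Z=Q_{S_Z}(\omega)$ almost surely. Put
\[
\xi=\begin{cases}\omega+q_k&\text{if }\omega\le1-q_k,\\ 1-\omega&\text{otherwise.}\end{cases}
\]
Then $\xi$ is uniform, so setting $v_i=Q_{S_i}(\xi)$ gives each item of class $k$ its correct marginal. The largest value $V$ in this class is at least $x$ exactly when $\xi\le M_k(x)$. Hence $\max\{Z,V\}\ge x$ whenever $\omega\le S_Z(x)$ or $\omega>1-\min\{q_k,M_k(x)\}$. This preserves the invariant.

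Suppose that an item of class $k$ is bought and that $\omega\le1-q_k$. Then $V\ge2^k$ and $M_k(V)\ge\xi>q_k$, so $V$ is not exposed. It follows that
\[
\omega\le\xi\le M_k(V)\le\min\{1,D_k(V)\}\le S_Z(V),
\]
that is, $Z\ge V$. Some cheaper item then gives strictly more utility than every item of class $k$, a contradiction. So class $k$ sells with probability at most $q_k$. Drawing the values of all items outside the classes independently, we get $R(p)\le2+\sum_k2^{k+1}q_k$.

\emph{Step 2: candidate rungs.}
For each $k$ with $q_k>0$, choose an exposed $x_k$ and an item $i_k$ of class $k$ such that
\[
s_k:=S_{i_k}(x_k)=M_k(x_k)\in[q_k/2,q_k].
\]
If $x_k>n2^k$, then $2^ks_k\le r_{i_k}(x_k)/n\le1/n$. Discard these indices, of which there are at most $n$, and let $\mathcal K$ be the set of remaining ones. Then
\begin{equation}\label{eq:candidates}
R(p)\le6+4\sum_{k\in\mathcal K}2^ks_k,
\end{equation}
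and each remaining pair $(i_k,x_k)$ satisfies~(i).

An item $j$ as in~(ii) belongs to a class $l<k$. If $x_k$ is exposed for $l$, then $M_l(x_k)\le q_l$, so $M_l(x_k)$ is a term of $D_k(x_k)$. Otherwise $M_l(x_k)\le D_l(x_k)\le D_k(x_k)$. In both cases $S_j(x_k)\le D_k(x_k)<s_k$, which is~(ii).

\emph{Step 3: extracting a ladder.}
Keep $k\in\mathcal K$ if $s_k\ge s_l$ for all $l>k$ in $\mathcal K$. By downward induction, every other $k\in\mathcal K$ has $s_k\le s_{k'}$, where $k'$ is the next kept index. Summing a geometric series shows that the kept indices carry at least half of the sum in~\eqref{eq:candidates}.

Let $l<k$ be kept. If $x_k\le x_l$, then $s_k>D_k(x_k)\ge\min\{q_l,M_l(x_k)\}\ge s_l$, which is impossible. Thus $x_l<x_k$, and $S_{i_l}(x_k)\le\min\{q_l,M_l(x_k)\}$. Summing over kept $l<k$ gives at most $D_k(x_k)<s_k$. So the kept pairs, and every subsequence of them, satisfy~\eqref{eq:ladder}.

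Group the kept indices by $t=\lfloor\log x_k\rfloor$, and note that $k\le t$. If $k_0$ is the least index of a group, the group contributes at most $2^{t+1}s_{k_0}\le2r_{i_{k_0}}(x_{k_0})$ to the sum. Retain only the least index of each group, and then only the heaviest residue class of $t$ modulo $3$. The result is a ladder $L$ with $\sum_{k\in\mathcal K}2^ks_k\le2\cdot2\cdot3\wt(L)$.
\end{proof}

For the seller we use the following bound.

\begin{lemma}\label{lem:lower}
Let $i_1,\dots,i_m$ be items, not necessarily distinct, and let $b_1>0$ and $b_{k+1}\ge2b_k$. Let $p$ price each item $i$ at $\min\{b_k:i_k=i\}$, or at $\infty$ if $i$ does not occur. Then
\[
R(p)\ge\frac12\sum_kb_k\Bigl(S_{i_k}(2b_k)-\sum_{l<k}S_{i_l}(b_k)\Bigr).
\]
\end{lemma}

\begin{proof}
The term of a repeated occurrence of an item is nonpositive, and deleting that occurrence decreases no other term. So assume the items are distinct. If $v_{i_k}\ge2b_k$ and $v_{i_l}<b_k$ for all $l<k$, then the buyer strictly prefers $i_k$ to every cheaper item, and pays at least $b_k$. By a union bound, under any compatible distribution the probability $P_k$ of paying at least $b_k$ is at least the $k$th parenthesis. With $b_0=0$, the revenue is $\sum_k(b_k-b_{k-1})P_k\ge\frac12\sum_kb_kP_k$.
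\end{proof}

\section{Hardness of Approximation}

\begin{theorem}\label{thm:hard}
For every $\epsilon\in(0,1)$, it is NP-hard to approximate the max-min pricing problem within $n^{1-\epsilon}$ for each of the following families:
\begin{enumerate}
\item[(a)] explicitly listed, discretely regular marginals;
\item[(b)] $(1+1/n)$-regular marginals given by piecewise formulas of polynomial size.
\end{enumerate}
In both cases the values can be taken to lie in $[1,2^{O(n^2\log n)}]$.
\end{theorem}

Let $\alpha(G)$ denote the independence number of a graph $G$. We use Zuckerman's theorem~\cite{Zuckerman} in its gap form: for every $\delta\in(0,1/2)$, it is NP-hard to distinguish $\nu$-vertex graphs with $\alpha(G)\ge\nu^{1-\delta}$ from those with $\alpha(G)\le\nu^\delta$.

\subsection{Reduction Construction and Proof Outline}

Let $G$ have $\nu$ vertices, and let $K$ be a constant. The graph $\widehat G$ has the $n=\nu^K$ tuples in $V(G)^K$ as vertices. Two tuples are adjacent if they are adjacent in $G$ in at least one coordinate. A set of tuples is independent exactly when all its coordinate projections are independent, so $\alpha(\widehat G)=\alpha(G)^K$.

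Number the vertices of $\widehat G$ by $1,\dots,n$, and create an item for each. Put
\[
A_i=\{i\}\cup\{j>i:j\text{ is adjacent to }i\},\qquad
\eta=\frac1{4n},\qquad\beta=(8n)^{2n},\qquad a_j=\beta^{2j}.
\]
Item $i$ will have a revenue peak at $a_j$ for each $j\in A_i$. The next lemma lists all that we need from the marginals.

\begin{lemma}\label{lem:marginals}
In each family of Theorem~\ref{thm:hard}, one can construct in polynomial time marginals $F_1,\dots,F_n$ and disjoint \emph{windows} $W_1,\dots,W_n$, with $[a_j/\beta,a_j]\subseteq W_j\subseteq[a_j/\beta,2a_j]$, such that:
\begin{enumerate}
\item[(P1)] $r_i(x)\le1$ for all $x$, and $r_i(a_i)=1$;
\item[(P2)] if $j\in A_i\cap A_l$, then $S_i=S_l$ on $W_j$;
\item[(P3)] $r_i(x)\le\eta$ for all $x\ge2$ outside $\bigcup_{j\in A_i}W_j$.
\end{enumerate}
\end{lemma}

For family~(a), we take the equal-revenue distribution on $\{1\}\cup\{a_j:j\in A_i\}$. For family~(b), we interpolate between the same peaks. The verification is in Appendix~\ref{app:marginals}.

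An independent set gives a good pricing, since its items barely cannibalize one another (Lemma~\ref{lem:complete}). Conversely, a good pricing gives a heavy ladder. The rungs that lie in their own item's window form an independent set, and the product structure leaves room for only $K\nu$ rungs in neighbors' windows (Lemma~\ref{lem:sound}).

\subsection{Proof}

\begin{lemma}\label{lem:complete}
$R^*\ge\alpha(\widehat G)/8$.
\end{lemma}

\begin{proof}
Let $i_1<\dots<i_m$ be an independent set, and apply Lemma~\ref{lem:lower} with $b_k=a_{i_k}/2\in W_{i_k}$. By~(P1), $b_kS_{i_k}(2b_k)=1/2$. For $l<k$ we have $i_k\notin A_{i_l}$, so $b_kS_{i_l}(b_k)\le\eta$ by~(P3). The guarantee is at least $\frac m2(\frac12-n\eta)=m/8$.
\end{proof}

\begin{lemma}\label{lem:sound}
From any pricing $p$ one can compute in polynomial time an independent set $I(p)$ of $\widehat G$ such that $R(p)\le48\bigl(|I(p)|+K\nu\bigr)+18$.
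\end{lemma}

\begin{proof}
Let $P=\{i:a_i/(n\beta)\le p_i\le4a_i\}$. Let $I(p)$ consist of the vertices of $P$ that have no smaller neighbor in $P$. This set is independent.

Take the ladder of Lemma~\ref{lem:upper}, and call a rung $(i,x)$ \emph{heavy} if $r_i(x)>\eta$. The other rungs weigh at most $n\eta=1/4$ in total, and each heavy rung weighs at most $1$. It suffices to show that there are at most $|I(p)|+K\nu$ heavy rungs. By~(P3), a heavy rung $(i,x)$ has $x\in W_j$ for a unique $j\in A_i$. Call it \emph{native} if $j=i$, and \emph{foreign} otherwise.

Let $(i,x)$ be native. By Lemma~\ref{lem:upper}(i), $i\in P$. If $i$ had a smaller neighbor $l\in P$, then
\[
2\le\beta/n\le p_l\le4a_i/\beta^2\le a_i/(2n\beta)\le p_i/2.
\]
Lemma~\ref{lem:upper}(ii) would give $S_l(x)<S_i(x)$, contradicting~(P2), since $i\in A_l\cap A_i$. Hence $i\in I(p)$, and there are at most $|I(p)|$ native rungs.

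Now let $(i,x)$ be foreign, with $x\in W_j$. Choose a coordinate $c$ in which the tuples $i$ and $j$ are adjacent, and label the rung by $(c,i[c])$, where $i[c]$ is the $c$th coordinate of $i$. Suppose a later foreign rung $(i',x')$, with $x'\in W_{j'}$, has the same label. Then $i[c]=i'[c]$ is adjacent to $j'[c]$, so $i$ is adjacent to $j'$. Also $i<j\le j'$, so $j'\in A_i$. By~(P2), $S_i(x')=S_{i'}(x')$, contradicting~\eqref{eq:ladder}. The labels are therefore distinct, and there are at most $K\nu$ foreign rungs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\delta=\epsilon/3$ and $K=\lceil1/\delta\rceil$, so that $\nu\le n^\delta$. Run an $n^{1-\epsilon}$-approximation algorithm on the constructed instance, and let $p$ be its output.

If $\alpha(G)\le\nu^\delta$, then $|I(p)|\le\alpha(\widehat G)\le n^\delta$. If $\alpha(G)\ge\nu^{1-\delta}$, then Lemma~\ref{lem:complete} gives $R(p)\ge n^{1-\delta}/(8n^{1-\epsilon})=n^{2\delta}/8$. Lemma~\ref{lem:sound} then gives $|I(p)|>n^\delta$ for all large $n$. So the size of $I(p)$ distinguishes the two cases.
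\end{proof}

\section{Pricing for Regular Marginals}

Throughout this section the marginals are regular in the continuous sense. The algorithm receives an integer $H\ge1$ such that the largest median, $\max_iQ_{S_i}(1/2)$, lies in $[2^{-H},2^H]$. It may query each $S_i$ at powers of two. We count queries and arithmetic operations; for rational answers, the bit complexity is larger by a factor polynomial in their total length. Put
\[
T=2H+\lceil\log n\rceil,\qquad N=\max\bigl\{16,\min\{n,T+1\}\bigr\}.
\]
Let $R^*_H$ be the supremum of $R(p)$ over pricings whose finite prices are at most $2^H$. If the marginals are supported in $[0,2^H]$, then $R^*_H=R^*$.

\begin{theorem}\label{thm:alg}
For regular marginals and every $\gamma\in(0,1]$, one can deterministically compute a pricing $p$ with $R(p)\ge R^*_H/\alpha$, where either
\begin{enumerate}
\item[(a)] $\alpha=O(1/\gamma)$ and the running time is $N^{O(\gamma^{-1}\log^\gamma N)}\cdot\mathrm{poly}(n,H)$, or
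\item[(b)] $\alpha=O(\gamma^{-1}\log^\gamma N)$ and the running time is $N^{O(1/\gamma)}\cdot\mathrm{poly}(n,H)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Taking $\gamma=\delta$ in part~(a), and using $(1-\delta)(1+\delta)<1$, gives the following.

\begin{corollary}\label{cor:bits}
Fix $\delta\in(0,1)$. For regular marginals with $H\le2^{(\log n)^{1-\delta}}$, a pricing that guarantees a constant fraction of $R^*_H$ can be computed in time polynomial in $n$.
\end{corollary}

\paragraph{Section overview.}
Section~\ref{sec:menus} replaces the robust revenue by an explicit objective, a sum of weights minus pairwise costs. Section~\ref{sec:alg} gives a recursive algorithm for this objective, and Section~\ref{sec:analysis} analyzes it. The two parts of the theorem come from the same algorithm and differ in how often it discards partial solutions. We make no attempt to optimize constants.

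\paragraph{Section preliminaries.}
Find the largest integer $j\in[-H,H]$ with $\max_iS_i(2^j)\ge1/2$, and measure money in units of $2^{j+1}$. Now $S_i(1)<1/2$ for all $i$, and offering a suitable item alone at price $1/2$ earns at least $1/4$. The finite prices allowed in $R^*_H$ are at most $2^{2H}$.

For $x\ge1$, let
\[
\rho_i(x)=\frac{xS_i(x)}{1-S_i(x)}.
\]
The function $1/S_i-1$ is convex and vanishes at $0$, so its ratio to $x$ is nondecreasing. Hence $\rho_i$ is nonincreasing. This is our only use of regularity. We also have $r_i\le\rho_i\le2r_i$ on $[1,\infty)$ and $\rho_i(1)\le1$. Thus $r_i\le1$ everywhere, and Lemma~\ref{lem:upper} applies.

\subsection{From Pricings to Menus and Back}
\label{sec:menus}

An \emph{offer} is a pair $(i,t)$ of an item and a \emph{slot} $t\in\{0,\dots,T\}$. It stands for pricing $i$ at $2^t$. Define
\[
w(i,t)=2^tS_i(2^{t+1})\le\tfrac12,\qquad c_i(t)=\rho_i(2^t),\qquad c_i(\infty)=0.
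\]
Each $c_i$ is nonincreasing. A \emph{menu} is a sequence $X=\bigl((i_1,t_1),\dots,(i_m,t_m)\bigr)$ of offers in \emph{decreasing} order of slots, $t_1>\dots>t_m$. Items may repeat. Its weight, cost and score are
\[
w(X)=\sum_kw(i_k,t_k),\qquad c(X)=\sum_k\sum_{l<k}c_{i_k}(t_l),\qquad\Phi_\theta(X)=w(X)-\theta c(X).
\]

\begin{lemma}\label{lem:tomenu}
For every pricing $p$ whose finite prices are at most $2^{2H}$, there is a menu $X^*$ of at most $N$ offers with $R(p)\le6+192w(X^*)$ and $c(X^*)\le16w(X^*)$.
\end{lemma}

\begin{proof}
Take the ladder $L=\bigl((i_k,x_k)\bigr)_k$ of Lemma~\ref{lem:upper}, and let $t_k=\lfloor\log x_k\rfloor-1$. Since $2\le x_k\le n2^{2H}$, these are valid slots, and they are distinct. Let $X^*$ list the offers $(i_k,t_k)$ in reverse order. There are at most $\min\{n,T+1\}$ of them.

We have $x_k/4<2^{t_k}\le x_k/2$, so $w(X^*)\ge\wt(L)/4$. For $k\ge2$ we also have $2^{t_k}>x_{k-1}$. By the monotonicity of the $\rho_i$ and by~\eqref{eq:ladder} at rung $k-1$, the cost incurred at slot $t_k$ is
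\[
\sum_{l<k}\rho_{i_l}(2^{t_k})\le\sum_{l\le k-1}\rho_{i_l}(x_{k-1})\le2x_{k-1}\sum_{l\le k-1}S_{i_l}(x_{k-1})\le4r_{i_{k-1}}(x_{k-1}).
\]
Summing over $k$ gives $c(X^*)\le4\wt(L)\le16w(X^*)$.
\end{proof}

\begin{lemma}\label{lem:frommenu}
Given a menu $X$ and $\theta\in(0,1]$, one can compute in polynomial time a pricing $p$ with $R(p)\ge\theta\,\Phi_\theta(X)/2$.
\end{lemma}

\begin{proof}
Keep each offer independently with probability $\theta$. The resulting menu $X'$ satisfies
\[
\mathbb E[\Phi_1(X')]=\theta w(X)-\theta^2c(X)=\theta\,\Phi_\theta(X).
\]
This expectation is an explicit multilinear function of the retention probabilities. We can therefore round them to $0$ or $1$, one at a time, without decreasing it. Since $c_i(t)\ge2^tS_i(2^t)$, Lemma~\ref{lem:lower} turns the final menu $X'$ into a pricing with guarantee at least $\Phi_1(X')/2$.
\end{proof}

\subsection{The Seller's Algorithm}
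\label{sec:alg}

The algorithm has a \emph{lazy} mode, for part~(a), and an \emph{eager} mode, for part~(b). Set
\[
B=\lceil\log^\gamma N\rceil,\qquad d=1+\lceil\log_BN\rceil,\qquad\Gamma=1+\lceil2/\gamma\rceil,\qquad\zeta=\frac1{Bd+1}.
\]
As $N\ge16$, we have $B\ge2$ and $2d\le\log^2N$, so $\log_B(2d)\le2/\gamma$. Let $\kappa=1$ in lazy mode and $\kappa=B$ in eager mode, and let $\theta=1/(64\kappa\Gamma)$.

Write $\low(X)$ for the lowest slot of a menu $X$, with $\low(\emptyset)=\infty$. An \emph{extension} of $X$ is a menu $Y$ all of whose slots are below $\low(X)$. Its \emph{gain} is $\Phi_\theta(XY)-\Phi_\theta(X)$, where $XY$ is the concatenation.

Among extensions of similar gain, we prefer the one that stays in the highest slots. Let
\[
\mathcal G=\{0\}\cup\Bigl(\Bigl\{\tfrac{(1+\zeta)^j}{3N}:j=0,1,\dots\Bigr\}\cap[0,N]\Bigr).
\]
To \emph{prune} a list of extensions of $X$, we consider each $g\in\mathcal G$, and among the members of gain at least $g$, if there are any, we mark one member $Y$ that maximizes $\low(XY)$. Unmarked members are then deleted. At most $|\mathcal G|$ members survive, and the following holds:
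\begin{quote}
$(*)$ If a member $Y$ has gain at least $g\in\{0\}\cup[\frac1{3N},N]$, then some survivor $Y'$ has gain at least $g/(1+\zeta)$ and $\low(XY')\ge\low(XY)$.
\end{quote}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1:} $\Extend(s,X)$; returns a list of extensions of $X$.
\begin{enumerate}
\item If $s=0$, list all extensions of $X$ with at most one offer, prune the list, and return it.
\item Otherwise start with $\mathcal L=\{\emptyset\}$. For $h=1,\dots,B$:
\begin{enumerate}
\item Replace $\mathcal L$ by $\{YZ:Y\in\mathcal L,\ Z\in\Extend(s-1,XY)\}$.
\item If the mode is eager, or if $h=B$, prune $\mathcal L$.
\end{enumerate}
\item Return $\mathcal L$.
\end{enumerate}
\end{minipage}}
\end{center}

By induction, every menu returned by $\Extend(s,X)$ has at most $B^s$ offers. The seller calls $\Extend(d,\emptyset)$ and takes a returned menu $\widehat X$ of maximum score. If $\theta\,\Phi_\theta(\widehat X)/2\ge1/4$, she uses the pricing of Lemma~\ref{lem:frommenu}. Otherwise she uses the single price that earns at least $1/4$.

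\subsection{Proof of Theorem~\ref{thm:alg}}
\label{sec:analysis}

Fix a pricing $p$ allowed in $R^*_H$, and let $X^*=\bigl((i_1,t_1),\dots,(i_m,t_m)\bigr)$ be its menu from Lemma~\ref{lem:tomenu}. We divide $X^*$ into nested blocks and show that the algorithm finds a substitute for each block that ends no lower. All offers of the substitute might lie near the lowest slot of the block, where they are most costly. So we first show that $X^*$ can afford such pessimistic costs.

Consider the \emph{positions} $1,\dots,B^d$. A \emph{level-$s$ block} is a set of positions of the form $(jB^s,(j+1)B^s]$ for an integer $j$. Given a shift $z\in\{0,\dots,B^{d-1}-1\}$, place the $k$th offer of $X^*$ at position $z+k$. The offers fit because $m\le N\le B^{d-1}$. Let $\tau(u)$ be the slot of the last offer at a position at most $u$, or $\infty$ if there is none.

Suppose the offer $(i,t)$ is at position $u$, and let $0\le s<d$. Let $E_s(u)$ be the set of last positions of those level-$s$ blocks that lie entirely before $u$ and inside the level-$(s+1)$ block of $u$. Define the \emph{charges} and the \emph{net weight} of this offer by
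\[
\pi_s(u)=B^s\sum_{e\in E_s(u)}c_i(\tau(e)),\qquad\tilde y_u=w(i,t)-\frac1{64\Gamma}\sum_{s=0}^{d-1}\pi_s(u).
\]
Let $y_u=\tilde y_u$ if $u$ holds an offer with $\tilde y_u\ge1/N$, and $y_u=0$ otherwise. For a set $J$ of positions, let $y(J)=\sum_{u\in J}y_u$. Note that $y(J)\in\{0\}\cup[1/N,N]$.

\begin{lemma}\label{lem:shift}
For some shift $z$, we have $\sum_uy_u\ge w(X^*)/4-1$.
\end{lemma}

\begin{proof}
Choose $z$ uniformly at random. Call an offer \emph{good} if, for each $0\le s<d$, it is not among the first $\lfloor B^s/(2d)\rfloor$ positions of its level-$s$ block. Its position within that block is uniform, so each offer is good with probability at least $1/2$.

Consider the $k$th offer, at position $u=z+k$. A nonzero term of $\pi_s(u)$ comes from a position $e=u-j$ with $1\le j<k$, and equals $B^sc_{i_k}(t_{k-j})$. This term is present only if $B^s$ divides $u-j$, which has probability $B^{-s}$. If the offer is good, the presence of the term also requires
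\[
B^s/(2d)<j<B^{s+1}.
\]
For fixed $j$, this confines $s$ to an open interval of length $1+\log_B(2d)$, which contains at most $\Gamma$ integers. Therefore
\[
\mathbb E\Bigl[\mathbf 1_{\{k\text{ good}\}}\sum_s\pi_s(z+k)\Bigr]\le\Gamma\sum_{j=1}^{k-1}c_{i_k}(t_{k-j}).
\]
Summing over $k$, the expected total net weight of the good offers is at least $w(X^*)/2-c(X^*)/64\ge w(X^*)/4$. Finally, $y_u\ge\max\{0,\tilde y_u-1/N\}$ for each offer, and there are at most $N$ offers.
\end{proof}

Fix such a shift. Say that a menu $X$ is \emph{ready} for a level-$s$ block $J=(a,b]$ if $\low(X)\ge\tau(a)$ and, for every offer $(i,t)$ of $X^*$ at a position $u\in J$,
\begin{equation}\label{eq:ready}
\sum_{t'\text{ a slot of }X}c_i(t')\le\kappa\sum_{s'=s}^{d-1}\pi_{s'}(u).
\end{equation}

\begin{lemma}\label{lem:extend}
If $X$ is ready for the level-$s$ block $J=(a,b]$, then $\Extend(s,X)$ contains an extension $Y$ with $\low(XY)\ge\tau(b)$ and gain at least $(1+\zeta)^{-(1+sB)}y(J)$.
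\end{lemma}

\begin{proof}
Since $(1+\zeta)^{1+dB}<3$, every lower bound on a gain below lies in $\{0\}\cup[\frac1{3N},N]$. So $(*)$ always applies. We use induction on $s$.

Let $s=0$, so that $J=\{b\}$. If $y_b=0$, apply $(*)$ to the empty extension, using $\low(X)\ge\tau(a)\ge\tau(b)$. Otherwise position $b$ holds an offer $(i,t)$ with $t=\tau(b)<\tau(a)\le\low(X)$. This offer extends $X$. By~\eqref{eq:ready} and $\theta\kappa=1/(64\Gamma)$, its gain is at least $y_b$. Apply $(*)$ to it.

Let $s\ge1$. Split $J$ into the level-$(s-1)$ blocks $J_h=(e_{h-1},e_h]$, where $a=e_0<\dots<e_B=b$. We claim that after round $h$ the list contains a menu $Y_h$ with $\low(XY_h)\ge\tau(e_h)$ and gain at least
\[
(1+\zeta)^{-(1+(s-1)B+h)}\,y(J_1\cup\dots\cup J_h).
\]
In lazy mode, for $h<B$, we claim also that $Y_h=Z_1\cdots Z_h$, where each $Z_l$ has at most $B^{s-1}$ offers, all in slots at least $\tau(e_l)$. For $h=0$, take $Y_0=\emptyset$.

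Assume the claim for some $h<B$. We first check that $XY_h$ is ready for $J_{h+1}$. Let $(i,t)$ be an offer at a position $u\in J_{h+1}$, so that $E_{s-1}(u)=\{e_1,\dots,e_h\}$. In lazy mode, the monotonicity of $c_i$ gives
\[
\sum_{t'\text{ a slot of }Y_h}c_i(t')\le\sum_{l=1}^hB^{s-1}c_i(\tau(e_l))=\pi_{s-1}(u).
\]
In eager mode, $Y_h$ has at most $hB^{s-1}$ offers, all in slots at least $\tau(e_h)$. The same sum is then at most $hB^{s-1}c_i(\tau(e_h))\le B\pi_{s-1}(u)$. In both modes it is at most $\kappa\pi_{s-1}(u)$. Adding~\eqref{eq:ready} shows that $XY_h$ is ready.

By the induction on $s$, the list $\Extend(s-1,XY_h)$ contains a menu $Z_{h+1}$ with $\low(XY_hZ_{h+1})\ge\tau(e_{h+1})$ and gain at least $(1+\zeta)^{-(1+(s-1)B)}y(J_{h+1})$. Gains add under concatenation. If round $h+1$ does not prune, take $Y_{h+1}=Y_hZ_{h+1}$. If it does, take the survivor given by $(*)$, at the loss of one more factor $1+\zeta$. This proves the claim, and the case $h=B$ is the lemma.
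\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The empty menu is ready for the unique level-$d$ block. Lemmas~\ref{lem:shift} and~\ref{lem:extend} give $\Phi_\theta(\widehat X)\ge\frac13\bigl(w(X^*)/4-1\bigr)$. The seller's pricing guarantees at least $\Lambda=\max\{1/4,\ \theta\,\Phi_\theta(\widehat X)/2\}$. By Lemma~\ref{lem:tomenu},
\[
R(p)\le6+192w(X^*)\le774+2304\,\Phi_\theta(\widehat X)\le7704\,\Lambda/\theta.
\]
The output does not depend on $p$, so the approximation factor is $O(1/\theta)=O(\kappa/\gamma)$, as required in both modes.

For the running time, note that $|\mathcal G|=O(Bd\log N)=O(\log^3N)$ and $d=O\bigl(\log N/(\gamma\log\log N)\bigr)$. In eager mode each call makes at most $B|\mathcal G|$ recursive calls, for a total of $(\log N)^{O(d)}=N^{O(1/\gamma)}$. In lazy mode each call makes at most $B|\mathcal G|^B$ recursive calls, for a total of $(\log N)^{O(Bd)}=N^{O(B/\gamma)}$. The remaining work is $\mathrm{poly}(n,H)$ per call and per returned menu.
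\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:marginals}}
\label{app:marginals}

In both constructions the values lie in $[1,2a_n]$, and $\log a_n=O(n^2\log n)$.

\subsection{Discretely Regular Marginals}

Let $F_i$ have support $\{1\}\cup\{a_j:j\in A_i\}$, with $S_i(z)=1/z$ at each support point $z$. For consecutive support points $z<z'$, the virtual value of $z$ is
\[
z-(z'-z)\frac{1/z'}{1/z-1/z'}=0.
\]
The top point has positive virtual value, so $F_i$ is discretely regular.

Let $W_j=[a_j/\beta,a_j]$. If $x$ exceeds the top support point, then $r_i(x)=0$. Otherwise $r_i(x)=x/z$, where $z$ is the least support point with $z\ge x$. This gives~(P1). If $j\in A_i$, then $S_i=1/a_j$ on $W_j$, because $a_{j-1}<a_j/\beta$. This gives~(P2). For $x\ge2$ outside the windows indexed by $A_i$, either $r_i(x)=0$ or $x<z/\beta$. In both cases $r_i(x)\le1/\beta\le\eta$, which is~(P3).

\subsection{$(1+1/n)$-Regular Marginals}

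Put $\lambda=1+1/n$. Let $h$ equal $1$ on $[0,1]$, and let it interpolate $x^\lambda$ linearly between the points $a_0=1,a_1,a_2,\dots$. Then $h$ is convex and nondecreasing, and $h(x)\ge x^\lambda$. Its slope on $[a_{j-1},a_j]$ is at least $a_j^{\lambda-1}$, so
\begin{equation}\label{eq:slope}
h(x)\ge\tfrac12\,x\,a_j^{\lambda-1}\qquad\text{for }2a_{j-1}\le x\le a_j.
\end{equation}

Let $W_j=[a_j/\beta,2a_j]$ for $j\ge1$, and let $W_0=[0,2]$. Define $h_i$ to equal $h$ on $W_j$ for $j\in A_i\cup\{0\}$, and to interpolate linearly across the gaps between these windows. Replacing pieces of a convex function by chords preserves convexity, so $h_i$ is convex and nondecreasing, and $h_i\ge h$. Let $S_i=h_i^{-1/\lambda}$ up to and including the right end of the last of these windows, and $S_i=0$ beyond it. This defines a $\lambda$-regular distribution, described by $\lambda$, $\beta$ and $A_i$.

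Property~(P1) follows from $h_i(x)\ge x^\lambda$ and $h_i(a_i)=a_i^\lambda$. Property~(P2) holds by construction. For~(P3), it suffices to consider $x$ in a gap $[y,z]$, where $y=2a_l$, $z=a_j/\beta$, and $l<j$ are consecutive in $A_i\cup\{0\}$.

If $x\le2y$, then $\beta x\le a_{l+1}$, and~\eqref{eq:slope} gives $h_i(x)\ge h(x)\ge\frac12x(\beta x)^{\lambda-1}$. If $x>2y$, then we use~\eqref{eq:slope} at $z$, together with $a_j=\beta z\ge\beta x$:
\[
h_i(x)\ge\frac{x-y}{z-y}\,h(z)\ge\frac{x}{2z}\cdot\frac{z\,a_j^{\lambda-1}}2\ge\frac14\,x(\beta x)^{\lambda-1}.
\]
In both cases,
\[
r_i(x)^\lambda=\frac{x^\lambda}{h_i(x)}\le4\beta^{-1/n}=\eta^2\le\eta^\lambda,
\]
so $r_i(x)\le\eta$. \qed

\end{document}
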